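# Criticality of merging avalanches in a sandpile driven at a finite rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-organized criticality is defined in a limit where avalanches occur one at a time. Korchinski, Orlandi, Son and Davidsen found that concurrent avalanches of a directed-percolation process merge along a new critical line, which is cubic in mean field. They asked what happens in self-organized systems. We answer this for the stationary continuous Abelian sandpile, a non-leaky integrate-and-fire network that dissipates $\varepsilon$ per firing. At each step every node receives an independent input of mean $p$ and size at most $\varepsilon$, and the network then relaxes. On $\mathbb Z^d$, $d\ge2$, we prove that the clusters of nodes firing in one step undergo a sharp percolation transition at a drive $p_c(\varepsilon)$, where their mean size diverges. We determine the exponent of this critical line in every such dimension. As $\varepsilon\to0$, $p_c$ is of order $\varepsilon$ for $d=2,3$, of order $\varepsilon^{d/2-1}$ for $d=5,6,7$, and of order $\varepsilon^3$ for $d\ge9$. For $d=4$ and $d=8$ the orders are $\varepsilon$ and $\varepsilon^3$ up to logarithmic factors. On the triangular lattice the line is exactly $p_c=\varepsilon/2$, and there is no giant cluster on it.

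## I. Introduction

Sandpiles are the standard model of self-organized criticality [1]. They are scale-free in a double limit: the dissipation tends to zero, and the drive tends to zero faster still [2]. Integrate-and-fire networks of the same kind [3] are a common explanation for neuronal avalanches [4]. A large neural system, however, receives input everywhere at once. Its avalanches run concurrently and have to be told apart by their location in the network [5].

Korchinski, Orlandi, Son and Davidsen [6] studied this situation for a spreading process with spontaneous activation at rate $p$. They grouped adjacent activations into *causal webs* and found a critical line created by the merging of avalanches. In their mean-field theory, $p$ on this line is proportional to the cube of the distance from the directed-percolation threshold, and merging sets in at sizes of order $p^{-2/3}$. They left open how this picture carries over to self-organized critical systems.

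Overlapping avalanches in driven sandpiles have been studied by simulation and scaling arguments [7]. Rigorous work on stationary avalanches has concentrated on the addition of a single grain [8–10]. Percolation of toppled sites has been studied for independent initial heights [11,12], a setting without self-organization. To our knowledge, the merging transition has not been located in the stationary state of a sandpile in any dimension $d\ge2$. The difficulty is that concurrent avalanches share a correlated background and help each other to spread.

Here we locate it for the continuous Abelian sandpile [13,14]. We first show that the nodes firing in one step form a randomly coloured spanning forest. We then prove that merging produces a sharp critical line, and find its exponent in every dimension $d\ge2$. The cubic law of [6] holds above eight dimensions and fails below eight. In two and three dimensions the line is linear.

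## II. Results

### A. Model

Let $G=(V,E)$ be a finite undirected network. Write $k_x$ for the degree of $x$, and $k_U(x)$ for the number of its neighbours in a set $U$. Each node carries a potential $z_x\ge0$. When $z_x\ge k_x+\varepsilon$ the node *fires*: it loses $k_x+\varepsilon$, and each neighbour gains $1$.

In one time step, every node receives an input $f_x$, and nodes then fire until none can. The outcome does not depend on the order of firing [13,15]. The inputs are independent and identically distributed, with

$$0\le f_x\le\varepsilon,\qquad \mathbb E f_x=p\in(0,\varepsilon).$$

The *active set* $A$ consists of the nodes that fire during the step. Its connected components are the *webs*. As in [6], merging is decided by adjacency in the network. Webs are formed within one step, as in the static model of [6] or in one frame of an imaging experiment. Time-scale separation is the limit $p\to0$.

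For a network $H$ and weights $m_x\ge0$, the *recurrent set* $\mathcal R(H,m)$ consists of the configurations $z$ with two properties:

- $z_x<k_H(x)+m_x$ for every $x$;
- the nodes can be ordered so that each $z_x$ is at least the number of later neighbours of $x$.

The self-organized state is the uniform law on $\mathcal R(G,\varepsilon)$. We always work in this state.

### B. Exact solution

Let $\Delta_U$ be the graph Laplacian of the subnetwork induced on $U$.

**Theorem 1.** *On every finite network the uniform law on $\mathcal R(G,\varepsilon)$ is stationary, and*

$$\mathbb P(A=U)=\frac{\det(\Delta_U+p)\,\det(\Delta_{V\setminus U}+\varepsilon-p)}{\det(\Delta_V+\varepsilon)}.\tag{1}$$

*Equivalently, sample a rooted spanning forest $\mathfrak F$ with weight $\varepsilon^{\#\mathrm{roots}}$. Colour each tree red with probability*

$$r=p/\varepsilon$$

*and blue otherwise, independently. Then $A$ has the law of the red set.*

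Each red tree plays the role of one avalanche, and a web is a cluster of adjacent red trees. The relation of sandpiles and single avalanches to spanning forests is classical [13,15,16]; see [17] for neural networks. Theorem 1 is a short extension to simultaneous input. It identifies the active set as a divide-and-colour model in the sense of Häggström [18].

On growing tori the coloured forest converges locally, and all trees of the limit are finite (Appendices A and C). This defines the model on $\mathbb Z^d$ and on the triangular lattice.

### C. The critical line

Let $W$ be the web of the origin, empty if the origin is inactive. Define

$$\theta=\mathbb P(|W|=\infty),\qquad \chi=\mathbb E|W|,\qquad p_c(\varepsilon)=\inf\{p:\theta>0\}.$$

**Theorem 2.** *Consider $\mathbb Z^d$ with $d\ge2$, or the triangular lattice, and fix $\varepsilon>0$. Then $0<p_c<\varepsilon$. There is $c>0$, depending on the lattice and on $\varepsilon$, such that:*

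1. *For $p<p_c$, the radius of $W$ has an exponential tail. For $p_c/2\le p<p_c$, we have $\chi\ge c/(p_c-p)$.*
2. *For $p>p_c$, we have $\theta\ge c(p-p_c)$.*
3. *At $p=p_c$, we have $\mathbb E\min(|W|,n)\ge c\sqrt n$ for all $n\ge1$.*
4. *On the triangular lattice, $p_c=\varepsilon/2$, and $\theta=0$ at $p_c$.*

At fixed $\varepsilon$, a single tree has finite mean size and its law does not depend on $p$. The divergence at $p_c$ is therefore due entirely to merging.

### D. Scaling of the critical line

Our main result describes how the line approaches the self-organized critical point $p=\varepsilon=0$.

**Theorem 3.** *On $\mathbb Z^d$, $d\ge2$, there are $c,C>0$ depending only on $d$ such that the following bounds hold for all $0<\varepsilon\le1/2$.*

| Dimension | Lower bound on $p_c$ | Upper bound on $p_c$ |
|---|---|---|
| $d=2,3$ | $c\,\varepsilon$ | $(1-c)\,\varepsilon$ |
| $d=4$ | $c\,\varepsilon/\log^4(1/\varepsilon)$ | $\varepsilon$ |
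| $d=5,6,7$ | $c\,\varepsilon^{d/2-1}$ | $C\varepsilon^{d/2-1}$ |
| $d=8$ | $c\,\varepsilon^3$ | $C\varepsilon^3\log(1/\varepsilon)$ |
| $d\ge9$ | $c\,\varepsilon^3$ | $C\varepsilon^3$ |

*In particular,*

$$\lim_{\varepsilon\to0}\frac{\log p_c(\varepsilon)}{\log\varepsilon}=\min\Big\{3,\ \max\Big\{1,\ \frac d2-1\Big\}\Big\}.$$

The three regimes have a geometric explanation. Large trees have diameter $\xi=\varepsilon^{-1/2}$.

- Below four dimensions, a box of side $\xi$ meets a bounded number of them. A fixed fraction must be red for a giant web to form.
- Between four and eight dimensions, the box meets about $\xi^{d-4}$ four-dimensional trees. Two such trees are likely to touch, so a bounded number of red ones per box suffices.
- Above eight dimensions, two such trees usually miss each other. A tree of volume $\xi^4$ touches about $\xi^4$ others, and the threshold is $r\asymp\xi^{-4}$.

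Dimension eight governs adjacency in the uniform spanning forest for the same reason [19]. The last estimate parallels the second-moment criterion for Poisson soups of lattice animals [20].

For $d\ge5$, the mean size $s_m$ of the tree of the origin is of order $\varepsilon^{-2}$ (Appendix F). Along the critical line this gives

$$s_m\asymp p^{-2/3}\quad(d\ge9),\qquad s_m\asymp p^{-4/(d-2)}\quad(d=5,6,7).$$

The first relation is the merging scale of [6].

## III. Discussion

### A. General model observations

The trees are dependent, and each part of the proof handles this through a different property of the forest.

- Sharpness uses decision trees [21,22]. The nodes whose colour depends on the randomness at $x$ are contained in the tree that $x$ would have as a root. This turns influences into derivatives in $p$.
- The lower bounds for $d\le7$ use Gouéré's multiscale scheme [23]. Crossings by small red trees are decreasing events of the forest, so negative association replaces independence.
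- The upper bounds for $d\ge5$ use a second moment over directed chains, in the spirit of [24]. A determinant formula reduces the dependence between two chains to a bounded factor for each tree they share.

### B. Critical brain hypothesis

The fraction of active nodes is exactly $p/\varepsilon$. By Theorem 1, the probability of any firing pattern on finitely many nodes in one step is a polynomial in $p$. None of these statistics is singular at $p_c$. This supports the conclusion of [6] that the transition has to be detected through connectivity.

Self-organization does not place the network on the critical line: the ratio $p/\varepsilon$ still has to be tuned. The required activity depends strongly on the geometry. For $d=2,3$, a giant web needs a positive fraction of the nodes to fire, however weak the dissipation. For $d\ge5$, a vanishing fraction suffices.

### C. Limitations and open problems

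Theorem 2 gives one-sided bounds on the exponents along the critical line. We do not prove that they equal those of ordinary percolation, and we prove continuity of the transition only on the triangular lattice. The logarithmic factors for $d=4$ and $d=8$ remain undetermined. Inputs larger than $\varepsilon$, transmission delays, and webs extending over several steps are not covered.

## IV. Conclusions

A stationary Abelian sandpile under weak distributed input has a sharp transition caused by the merging of avalanches. The exponent of its critical line is $1$ in dimensions two to four, $d/2-1$ between four and eight, and $3$ from eight on. The mean-field law of [6] thus extends to a self-organized system, but it does not describe this system in physical dimensions.

## Appendix A: Methods

We view the triangular lattice as $\mathbb Z^2$ with the added edges $\pm(1,1)$. Let $k$ be the degree of the lattice, $|\cdot|$ the maximum norm, $\Lambda_R(x)=\{y:|y-x|\le R\}$ and $\Lambda_R=\Lambda_R(0)$. A *$*$-path* has steps of norm one. Put $r_c=p_c/\varepsilon$. Except in Appendix D, constants depend only on $d$.

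The *killed walk* dies at each step with probability $\kappa=\varepsilon/(k+\varepsilon)$, and otherwise moves to a uniform neighbour. Its Green function $g$ satisfies $\sum_y g(x,y)=1/\kappa$. For $\varepsilon\le1/2$, it reaches distance $s$ with probability at most $Ce^{-cs/\xi}$. For $d\ge3$ we have $g\le g_0$, where $g_0(x,y)\asymp(1+|x-y|)^{2-d}$ is the Green function without killing.

Each node of $\mathfrak F$ has an arrow towards its root, and roots point to an extra sink vertex. The *future* of $x$ is the directed path from $x$. The *past* of $x$ is the tree of nodes whose future contains $x$.

### Wilson's algorithm

The forest is generated by running independent killed walks from the nodes in any order. Each walk stops on meeting the earlier paths, and its loop erasure is added [25]. Finitely many colours are thus determined by finitely many finite walks, which gives the infinite-volume limit.

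In the equivalent cycle-popping form, each node holds an independent stack of steps of the killed walk. The *stack walk* from $v$ starts with all stacks unread and reads a new entry at each visit to a node. Its loop erasure is the future of $v$, simultaneously for all $v$.

Call a finite acyclic set of arrows $F$ *closed* if every arrow points to the sink or to a node of $F$. Let $w(F)$ be the product of its step probabilities, and put $\mathcal D(F)=\det(g(x,y))_{x,y\in F}$. Then

$$P(F):=\mathbb P(F\subset\mathfrak F)=w(F)\,\mathcal D(F),\tag{A1}$$

and $\log\mathcal D(F)$ is the random-walk loop measure of the loops meeting $F$ [26, Ch. 9]. The loops visiting two distinct nodes $a,b$ have measure at most $g(a,b)^2$. Hence, for disjoint $F$ and $F'$,

$$e^{-J(F,F')}\le\frac{\mathcal D(F\cup F')}{\mathcal D(F)\mathcal D(F')}\le1,\qquad J(F,F')=\sum_{a\in F,\,b\in F'}g(a,b)^2.\tag{A2}$$

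### Negative association

Join each node to the sink by a red edge of weight $p$ and a blue edge of weight $\varepsilon-p$. The coloured forest is the weighted spanning tree of this graph. Decreasing events that depend on disjoint sets of edges are therefore negatively correlated, and adding edges to the sink stochastically reduces the set of lattice edges [27]. These properties pass to the limit and have two standard consequences [8,28].

- The lattice edges of $\mathfrak F$ can be coupled inside the wired uniform spanning forest $\mathfrak U$ of $\mathbb Z^d$.
- For $d\ge3$, in both $\mathfrak F$ and $\mathfrak U$, the past of $x$ given its future is stochastically dominated by $\mathfrak T_x$. Here $\mathfrak T_x$ is the tree of $x$ in the uniform spanning forest with $x$ wired to infinity.

### Estimates on the uniform spanning forest

We use the following published results.

**(U1)** Let $d=2$. There are $m$ and $C$ such that, for each small $\delta$ and all large $R$, an annulus of radii $\delta R$ and $R/4$ is crossed by $m$ disjoint paths of $\mathfrak U$ with probability at most $C\delta^3$ [29].

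**(U2)** Let $d=3$, $s\ge1$ and $t\ge Cs$. Except with probability $C(s/t)^7$, the future of $0$ in $\mathfrak U$ has the following property: a simple random walk from any point of $\Lambda_s$ hits it before leaving $\Lambda_t$ with probability at least $1/2$. This is Kozma's Lemma 4.6, restated as Lemma 3.2 by Sapozhnikov and Shiraishi [30], combined with the Harnack inequality.

**(U3)** Let $d=4$. The tree $\mathfrak T_0$ reaches distance $s$ with probability at most $Cs^{-2}\log^2(2+s)$ [9, Theorem 1.6].

**(U4)** Let $d\ge5$. The tree $\mathfrak T_0$ has height at least $n$ with probability at most $C/(n+1)$ [8]. The future of $0$ in $\mathfrak U$ reaches distance $s$ within $n$ steps with probability at most $Ce^{-cs^2/n}$ [31, Proposition 3.11].

## Appendix B: The active set

*Proof of Theorem 1.* Fix the inputs $f$ and let $z\in\mathcal R(G,\varepsilon)$. No node fires twice. Indeed, the first node to do so would have had at most $z_x+f_x+k_x<2(k_x+\varepsilon)$ available.

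Let $B=V\setminus U$. The active set equals $U$ exactly when two conditions hold:

1. $U$ can be ordered so that $z_x+f_x+\#\{\text{earlier neighbours in }U\}\ge k_x+\varepsilon$ for each $x\in U$;
2. $z_x+f_x+k_U(x)<k_x+\varepsilon$ for each $x\in B$.

For $x\in U$ put $y_x=z_x-k_B(x)-(\varepsilon-f_x)$. Condition 1, together with $z_x<k_x+\varepsilon$, says that $y\in\mathcal R(G[U],f)$. Condition 2, together with the ordering inherited from $V$, says that $z_B\in\mathcal R(G[B],\varepsilon-f)$. Conversely, these two memberships imply $z\in\mathcal R(G,\varepsilon)$, by ordering $U$ before $B$. So the piece of $\mathcal R(G,\varepsilon)$ on which $f$ fires $U$ is a translate of

$$\mathcal R(G[U],f)\times\mathcal R(G[B],\varepsilon-f).$$

On this piece the step is a translation. It leaves $y_x$ at $x\in U$, and $z_x+f_x+k_U(x)$ at $x\in B$. The image is therefore the piece on which the input $\varepsilon-f$ fires $B$. These images partition $\mathcal R(G,\varepsilon)$, which proves stationarity.

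The volume of $\mathcal R(H,m)$ is $\det(\Delta_H+m)$, with $m$ read as a diagonal matrix [13,15]. Thus

$$\mathbb P(A=U\mid f)=\frac{\det(\Delta_U+f)\det(\Delta_B+\varepsilon-f)}{\det(\Delta_V+\varepsilon)}.$$

This is affine in each $f_x$, so averaging gives (1). By the matrix-forest theorem, $\det(\Delta_H+m)$ is the sum over rooted spanning forests of $H$ of $\prod_{\text{roots }x}m_x$. This gives the colouring. ∎

## Appendix C: Chains of avalanches

**Lemma 1.** *Trees have mean size at most $\kappa^{-2}$, as seen from a fixed node. If $r<3^{-d}\kappa^2$, the red $*$-cluster of the origin has finite mean size.*

*Proof.* If $x$ and $y$ lie in one tree, their walks in Wilson's algorithm intersect. This has probability at most $\sum_z g(y,z)g(x,z)$, whose sum over $x$ is $\kappa^{-2}$.

If $v$ lies in the red $*$-cluster of $0$, there are distinct red trees $T_1,\dots,T_n$ and nodes $y_i,x_i\in T_i$ with $y_1=0$, $x_n=v$ and $|y_{i+1}-x_i|=1$. Run Wilson's algorithm from $y_1,x_1,y_2,x_2,\dots$. Since the trees are distinct, the walks from $y_i$ and $x_i$ must intersect for every $i$. These events are independent, and the colours contribute $r^n$. The mean cluster size is therefore at most $\sum_{n\ge1}3^{d(n-1)}(r\kappa^{-2})^n$. ∎

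This proves the lower bounds of Theorem 3 for $d\ge8$.

**Lemma 2.** *If the blue $*$-cluster of the origin has finite mean size, then $\theta>0$.*

*Proof.* Work in a coordinate plane. A blue $*$-circuit around $\Lambda_N$ contains a node $ne_1$ with $n>N$, and has at least $n$ nodes. By the Borel–Cantelli lemma there is almost surely no such circuit for large $N$. Planar duality then gives an infinite red path. ∎

Applying Lemma 1 to each colour gives $0<r_c<1$.

## Appendix D: Sharpness

Here constants may depend on $\varepsilon$.

### A differential inequality

Let $\omega_x$ consist of the stack at $x$ and the colour that $x$ uses if it is a root. These variables are independent. Let $E_n$ be the event that a red path joins $0$ to $\partial\Lambda_n=\{|x|=n\}$. Put $\theta_n=\mathbb P(E_n)$ and $\Sigma_n=\sum_{i<n}\theta_i$.

The OSSS inequality [21,22] applies to any algorithm that decides $E_n$ by querying almost surely finitely many of the $\omega_x$. It states that

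$$\theta_n(1-\theta_n)\le\sum_x\delta_x\,\mathrm{Inf}_x.$$

Here $\delta_x$ is the probability that $\omega_x$ is queried, and $\mathrm{Inf}_x$ is the probability that resampling $\omega_x$ changes the outcome.

Let $U_x$ be the set of nodes whose stack walk visits $x$. Neither $U_x$ nor the colours outside it depend on $\omega_x$. If the top entry at $x$ is a killing step, which has probability $\kappa$, then $x$ is a root and $U_x$ is its tree.

Resampling $\omega_x$ can change the outcome only if $E_n$ holds with $U_x$ all red and fails with $U_x$ all blue. This event is independent of $\omega_x$. Russo's formula for the colours therefore gives

$$\kappa\sum_x\mathrm{Inf}_x\le\sum_x\mathbb P(x\text{ is the root of a pivotal tree})=\frac{d\theta_n}{dr}.$$

For $1\le j\le n$, explore the red clusters of $\partial\Lambda_j$ inside $\Lambda_n$, finding each colour by following the stack walk. This decides $E_n$.

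Suppose $\omega_x$ is first queried while the node $v$ is being examined. Then $v\in U_x$. Moreover, $v$ lies in $\partial\Lambda_j$ or is adjacent to an already discovered red path from $\partial\Lambda_j$. The event that $\omega_x$ is queried is independent of $\omega_x$. With probability $\kappa r$, the top entry at $x$ kills and its colour is red, and then $x$ is joined to $\partial\Lambda_j$ by a red path. Hence

$$\kappa r\,\delta_x\le\theta_{||x|-j|}.$$

The right side sums over $j$ to at most $2\Sigma_n$. Averaging over $j$ and using $\theta_n\le r$, we obtain

$$\frac{d\theta_n}{dr}\ge\frac{\kappa^2r(1-r)}2\,\frac n{\Sigma_n}\,\theta_n.\tag{D1}$$

Lemma 3.1 of [22] concerns bounded, convergent sequences of increasing differentiable functions with $\theta_n'\ge c\,n\theta_n/\Sigma_n$ on an interval. It gives a point $r_1$ such that $\theta_n$ decays exponentially for $r<r_1$, and $\lim_n\theta_n\ge c(r-r_1)$ for $r>r_1$. Apply it on $[r_c/2,(1+r_c)/2]$. Necessarily $r_1=r_c$. With monotonicity in $r$, this proves the exponential tail and part 2 of Theorem 2.

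### Size of critical webs

We use an argument in the style of Newman [32]. Put $X=\min(|W|,n)$ and $m_n=\mathbb EX$. Given the forest, exploring $W$ determines $X$ after revealing $N\le1+kX$ tree colours $\sigma_1,\dots,\sigma_N\in\{0,1\}$. The sum $\sum_{i\le N}(\sigma_i-r)$ has second moment $r(1-r)\mathbb EN$. Since $\mathbb EX^2\le nm_n$ and $m_n\ge r$, the Cauchy–Schwarz inequality gives, on the same interval,

$$\frac{dm_n}{dr}=\frac{\mathbb E\big[X\sum_{i\le N}(\sigma_i-r)\big]}{r(1-r)}\le C\sqrt n\,m_n.$$

Thus $m_n$ changes by a bounded factor when $r$ changes by $O(n^{-1/2})$. With $r'=r_c+(1-r_c)/(2\sqrt n)$, we get

$$m_n(r_c)\ge c\,m_n(r')\ge c\,n\,\theta(r')\ge c\sqrt n.$$

This is part 3. For $r_c/2\le r<r_c$, take $n=\lceil(r_c-r)^{-2}\rceil$. Then $\chi\ge m_n(r)\ge c\,m_n(r_c)$, which completes part 1.

### The triangular lattice

Let $r=1/2$. The rhombus $[0,n]^2$ has either a red horizontal crossing or a blue vertical crossing, and not both. By symmetry each has probability $1/2$. Hence $\theta_n\ge1/(2n+2)$, and $r_c\le1/2$.

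It remains to show that $\theta=0$. The colouring has finite energy. To see this, turn $x$ and its children into roots, keep the colours of the children, and give $x$ either colour. This map changes no other colour, changes the weight by a bounded factor, and is boundedly many-to-one. By the Burton–Keane theorem [33], each colour has at most one infinite cluster.

We now use Zhang's argument, in a form due to Glazman, Harel and Zelesko [34]. Suppose $\theta>0$. Condition on a forest for which an infinite red cluster has positive probability, and hence probability one.

For an arc $I$ of $\partial\Lambda_n$, let $e^{-a(I)}$ be the probability that no infinite red path starts in $I$ and then stays outside $\Lambda_n$. By the Harris inequality, $a$ is subadditive. A single node has $a\le\log2$, and $a(\partial\Lambda_n)\to\infty$.

For large $n$ we can therefore split $\partial\Lambda_n$ into four arcs, each with $a\ge\log8$. The two colours have the same conditional law. With probability at least $1/2$, the arcs thus emit infinite paths that are alternately red and blue. By planarity one colour then has two infinite clusters, a contradiction. This proves part 4. ∎

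## Appendix E: Lower bounds below eight dimensions

For an integer $R\ge1$, let $N(R)$ count the trees of diameter greater than $R$ that meet $\Lambda_{200R}$. Let $b(R)$ be the probability that one of them is red. Then

$$b(R)\le\mathbb E\min\{1,rN(R)\}.\tag{E1}$$

**Lemma 3.** *There is $\eta>0$, depending only on $d$, with the following property. If $r\le\eta$ and $\sup_Rb(R)\le\eta$, then the red $*$-cluster of the origin has finite mean size.*

*Proof.* Let $E(x,R)$ be the event that some set $U\subset\Lambda_{10R}(x)$ is a union of red trees and contains a $*$-path from $\Lambda_R(x)$ to the outside of $\Lambda_{5R}(x)$. Write $\pi(R)$ for its probability.

A set $U$ is a union of red trees exactly when the forest has no lattice edge leaving $U$ and no blue sink edge at $U$. So $E(x,R)$ is a decreasing event of the edges touching $\Lambda_{10R}(x)$.

Take $R$-nets of bounded size on the spheres of radii $40R$ and $80R$. Suppose $E(0,20R)$ occurs and no tree counted by $N(R)$ is red. Then $E(x,R)$ and $E(y,R)$ occur for some $x$ in the first net and some $y$ in the second. These events depend on disjoint edges, so negative association gives

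$$\pi(20R)\le C_1\pi(R)^2+b(R).$$

Also $\pi(1)\le3^dr$. For small $\eta$, induction gives $C_1\pi(20^j)\le1/2$ for all $j$.

At fixed $\varepsilon$, the intersection bound in Lemma 1 shows that $b(R)$ decays exponentially. The recursion then gives $\pi(20^j)\to0$. Applied again, it gives decay faster than any power of $20^j$. Finally, the red $*$-cluster of $0$ leaves $\Lambda_{5R}$ with probability at most $\pi(R)+b(R)$. ∎

**Lemma 4.** *Uniformly in $R$ and in $\varepsilon\le1/2$:*

- *$N(R)$ is tight for $d=2,3$;*
- *$\mathbb EN(R)\le C\log^4(1/\varepsilon)$ for $d=4$;*
- *$\mathbb EN(R)\le C\xi^{d-4}$ for $d\ge5$.*

*Proof.* Call the distance between the endpoints of a path its *span*. The counted trees contain disjoint paths of span at least $R/2$ in $\Lambda_{202R}$. These are also paths of $\mathfrak U$. A path in an oriented forest is a union of two directed paths, so it contains a directed path of at least half its span.

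*Dimension two.* Cover $\Lambda_{202R}$ by $C\delta^{-2}$ discs of radius $\delta R$. By (U1), $\mathbb P(N(R)>Cm\delta^{-2})\le C\delta$ for large $R$. For bounded $R$, the count is bounded.

*Dimension three.* We use Schramm's net argument [35]. Fix a large $m$; we may assume $R>4^m$. For $j\ge m$, let $D_j$ be a $4^{-j}R$-net of $\Lambda_{(202+1/j)R}$ with at most $C64^j$ points. Stop at the first $j$ with $4^{-j}R\le1$, and take that last net to be the whole box. Let $\mathfrak U_j$ be the union of the futures in $\mathfrak U$ of $D_m,\dots,D_j$, and put $t_j=2^{-j}R$.

At each level before the last, apply (U2) at every point of $D_j$. Except with probability $C2^{-j}$, a walk from any point of the $j$th box hits $\mathfrak U_j$ before moving distance $2t_j$ with probability at least $1/2$. In that case Wilson's algorithm shows that the future of a given point of $D_{j+1}$ moves distance $21jt_j$ before meeting $\mathfrak U_j$ with probability at most $2^{-7j}$.

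Sum over the points and the levels. Except with probability $C2^{-m}$, the future of every node of $\Lambda_{202R}$ meets $\mathfrak U_m$ before moving further than $\sum_{j\ge m}42jt_j\le R/8$.

Each directed path of span at least $R/4$ then shares a subpath of span at least $R/8$ with the future of a point of $D_m$. Disjoint subpaths of one such future correspond to disjoint time intervals of its generating random walk. In each interval the walk starts in $\Lambda_{202R}$ and moves distance $R/8$. By transience and Donsker's theorem, the number of such intervals is tight. Since $|D_m|\le C64^m$, so is $N(R)$.

*Dimension four.* A counted tree with diameter in $(s,2s]$, where $s\ge R$, has its root in $\Lambda_{202s}$ and reaches distance $s/2$ from the root. A given node $v$ is a root with probability $\kappa g(v,v)\le C\varepsilon$, and its tree is then dominated by $\mathfrak T_v$. Also, $v$ is the root of $u$ with probability $\kappa g(u,v)$, and the sum of this over $|u-v|\ge s/2$ is at most $Ce^{-cs/\xi}$. By (U3),

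$$\mathbb EN(R)\le C\sum_{s=R,2R,4R,\dots}s^4\min\{\varepsilon s^{-2}\log^2(2+s),\ e^{-cs/\xi}\}.$$

Splitting the sum at $s=C\xi\log(1/\varepsilon)$ gives the claim.

*Dimensions five and higher.* Put $n=\lfloor\min(R,\xi)\rfloor^2$. In each counted tree choose a directed path $u_0,u_1,\dots$ of span at least $R/4$ in $\Lambda_{202R}$. Call the tree *slow* if the first $n$ steps stay within $R/8$ of $u_0$, and *fast* otherwise.

In a slow tree, each $u_j$ with $n/2\le j\le n$ has a past of height at least $n/2$ and a future reaching distance $R/8$. By domination and (U4), a given node has both properties with probability at most $Cn^{-1}e^{-cR/\xi}$. The mean number of slow trees is therefore at most $CR^dn^{-2}e^{-cR/\xi}$.

The fast trees contain disjoint paths $v_0,\dots,v_l$, directed in $\mathfrak U$, with $l\le n$ and span at least $R/16$. Put $a_i=(R/32)(2^i/n)^{1/4}$. For such a path, let $i\ge0$ be the least integer for which it reaches distance $a_i$ from $v_0$ within $2^i$ steps. Then $2^i<2n$.

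Consider the nodes $v_j$ with $\lfloor2^{i-2}\rfloor\le j\le\lfloor2^{i-1}\rfloor$. There are at least $2^{i-2}$ of them, and each has a past of height at least $\lfloor2^{i-2}\rfloor$. By minimality of $i$, each has a future that moves at least $a_i-a_{i-1}\ge a_i/7$ within $2^i$ steps. Domination and both parts of (U4) bound the mean number of fast trees by

$$CR^d\sum_{i:\,2^i<2n}4^{-i}\exp\Big(-\frac{cR^2}{\sqrt{n2^i}}\Big)\le CR^dn^{-2}e^{-cR^2/n}.$$

Both bounds are at most $C\xi^{d-4}$. ∎

Lemmas 3 and 4, with (E1), give the lower bounds of Theorem 3 for $d\le7$. For $d=2,3$, apply them also to the blue trees. Lemma 2 then gives $r_c\le1-c$.

## Appendix F: Upper bounds above four dimensions

Let $d\ge5$, $L=\lceil\xi\rceil$ and $\rho=L^{4-d}$. We prove that

$$r_c\le CSL^{-4},\qquad S=\sum_{|z|\le30L}(1+|z|)^{8-2d}.\tag{F1}$$

The sum $S$ has order $L^{8-d}$ for $d<8$, order $\log L$ for $d=8$, and order $1$ for $d>8$. So (F1) completes Theorem 3. We may assume that $L$ is large.

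### One merging event

A *trunk* is a closed directed path, ending at a root. For a centre $o\in\mathbb Z^d$, define

$$Q(o)=\{z\in\Lambda_{7L}(o):(z-o)_1\ge-2L\},\qquad D(o)=\{z\in\Lambda_{12L}(o):(z-o)_1\ge3L\},$$

and $B(o)=\Lambda_L(o+5Le_1)$. A trunk $\gamma$ is *good at $o$* if

- it lies in $Q(o)$ and has at most $KL^2$ nodes;
- its root lies in $B(o)$;
- the random-walk capacity of $\gamma\cap B(o)$ is at least $L^2/K$.

A *branch* $\beta$ is a directed path outside $\gamma$ whose last arrow points into $\gamma$. Write $P(\beta\mid\gamma)=P(\gamma\cup\beta)/P(\gamma)$. By Wilson's algorithm, this is the probability that a killed walk from the start of $\beta$ hits $\gamma$ with loop erasure $\beta$.

Let $o'=o+10L(e_1\pm e_j)$ with $j\ge2$, and let $x\in\Lambda_L(o')$. Call a pair $(\beta,\gamma')$ *admissible* if

- $\beta\subset D(o)$ is a branch from $x$ to $\gamma$ with at most $K'L^2$ nodes;
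- $\gamma'$ is a good trunk at $o'$ starting at $x+e_1$;
- $\beta$ and $\gamma'$ are disjoint, and $J(\beta,\gamma')\le K'$.

**Lemma 5.** *The constants $K,K'$ can be chosen so that, for large $L$, good trunks exist, and for every good $\gamma$ and every such $x$,*

$$Z(\gamma,x):=\sum_{(\beta,\gamma')\ \mathrm{admissible}}P(\beta\mid\gamma)P(\gamma')\ge c\rho,\qquad\sum_{\beta\text{ from }x}P(\beta\mid\gamma)\le C\rho.$$

*Proof.* Take $o=0$. From a point at distance at least $L/2$ from $\gamma$, the hitting probability is at most $C|\gamma|L^{2-d}\le CK\rho$. This gives the second bound.

For the first, take independent killed walks from $x$ and $x+e_1$. Force their first $M$ steps to be $-e_1$ and $+e_1$, respectively, where $M$ is a constant chosen below. This costs a constant factor. Let $X$ and $Y$ be the continuations, starting at $x'$ and $y'$. View $Y$ as a simple random walk with an independent lifetime.

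*The new trunk.* By Donsker's theorem, the following event has probability bounded below, uniformly in $M$ once $L$ is large. The lifetime of $Y$ lies in $[3L^2,4L^2]$, the walk stays in $Q(o')$ until time $4L^2$, and it lies in $B(o')$ throughout $[L^2,4L^2]$.

Since $d\ge5$, the ergodic theorem shows that $[L^2,2L^2]$ contains at least $cL^2$ cut times of $Y$, with probability tending to one. On the event above, the corresponding points belong to the loop erasure of the whole path. Moreover,

$$\mathbb E\sum_{s,t\le2L^2}g_0(Y_s,Y_t)\le CL^2.$$

Use Markov's inequality and the bound $\mathrm{cap}(U)\ge|U|^2/\sum_{a,b\in U}g_0(a,b)$. We obtain $K$ and $c_0>0$, independent of $M$, such that the loop erasure $\gamma'$ is good with conditional probability at least $c_0$. Constants may now depend on $K$.

*The branch.* Let $\varphi(z)$ be the probability that a killed walk from $z$ hits $\gamma$ before leaving $D(0)$. The Green function of this stopped walk from $x'$ to any point of $B(0)$ is at least $cL^{2-d}$. Killing only increases escape probabilities. The last-exit decomposition therefore gives

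$$\varphi(x')\ge cL^{2-d}\,\mathrm{cap}(\gamma\cap B(0))\ge c\rho.$$

Condition $X$ on this hitting event and stop it at $\gamma$. Its mean number of visits to $z$ is at most $g_0(x',z)\varphi(z)/\varphi(x')$. This is at most $Cg_0(x',z)$ when $z_1\ge7.5L$. Its mean length is at most

$$C\rho^{-1}\sum_{a\in\gamma}\sum_zg_0(x',z)g_0(z,a)\le CL^2.$$

*Disjointness.* Let $J_0$ be the sum of $g_0(a,b)^2$ over nodes $a$ of the first path with $a_1\ge7.5L$ and nodes $b$ of the second. Omit the pairs in which both nodes lie on the forced segments. Since $2d-4>d$, we have $g_0*g_0^2\le Cg_0$, where the square is pointwise. Hence

$$\mathbb EJ_0\le C(g_0*g_0)(x',y')+CM^{3-d}\le CM^{4-d}.$$

Choose $M$, and then $K'$, large. With conditional probability at least $c_0/2$, the trunk $\gamma'$ is good, $J_0<1$, and $|\beta|\le K'L^2$.

All nodes of $\gamma'$ have first coordinate at least $8L$, and $g_0(a,a)\ge1$. So $J_0<1$ implies disjointness. The pairs omitted from $J_0$ contribute at most $CM^2+C|\beta||\gamma'|L^{4-2d}$ to $J(\beta,\gamma')$. Hence $J(\beta,\gamma')\le K'$ for large $L$. ∎

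The proof also shows that a future is a good trunk with probability at least $c$. Each of order $L^d$ nodes then joins it with probability at least $c\rho$. Together with Lemma 1, this gives $s_m\asymp\varepsilon^{-2}$.

### A random chain

Let $o_0=0$ and $o_{i+1}=o_i+10L(e_1+\zeta_i)$, where the $\zeta_i$ are independent and uniform on $\{\pm e_2,\dots,\pm e_d\}$. Choose independent uniform points $x_i\in\Lambda_L(o_{i+1})$, and fix a good trunk $\gamma_0$ at $0$. For $i=0,\dots,n$, choose an admissible pair $(\beta_i,\gamma_{i+1})$ with probability

$$P(\beta_i\mid\gamma_i)P(\gamma_{i+1})/Z(\gamma_i,x_i).$$

Put $T_i=\gamma_i\cup\beta_i$ and $F=T_1\cup\dots\cup T_n$. Write $\mu$ for the law of this construction.

In units of $L$, the first coordinates of $\gamma_i$ lie in $[10i-2,10i+7]$, and those of $\beta_i$ lie in $[10i+3,10i+12]$. Parts of different trees are thus at distance at least $L$, except for the pairs $\beta_i,\gamma_{i+1}$. By admissibility the $T_i$ are disjoint, consecutive ones are adjacent, and

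$$J(T_i,F\setminus T_i)\le2K'+C\sum_{j\ge1}L^4(jL)^{4-2d}\le C.\tag{F2}$$

Condition on all the centres and all the $x_i$. By Lemma 5, given the earlier steps, step $i$ produces

- a prescribed pair with probability at most $C\rho^{-1}P(\beta_i\mid\gamma_i)P(\gamma_{i+1})$;
- a prescribed branch with probability at most $C\rho^{-1}P(\beta_i\mid\gamma_i)$;
- a prescribed trunk with probability at most $CP(\gamma_{i+1})$.

Multiplying these bounds gives, for every $I\subset\{1,\dots,n\}$,

$$\mu\big(T_i=t_i\text{ for all }i\in I\ \big|\ (o_j),(x_j)\big)\le\prod_{i\in I}\frac{CP(t_i)}\rho.\tag{F3}$$

### The second moment

Define

$$\Xi_n=\int\frac{\mathbf 1\{F\subset\mathfrak F\text{ and }F\text{ is red}\}}{r^nP(F)}\,d\mu,\qquad\text{so that }\mathbb E\Xi_n=1.$$

To bound $\mathbb E\Xi_n^2$, take two independent chains $F,F'$ with law $\mu$. They contribute only if their arrows agree at common nodes. In that case, if $T_i$ meets $T'_j$, the two trees have the same root. Distinct centres have disjoint boxes $B(o)$, so $i=j$ and $o_i=o'_i$. Let $I$ be the set of these shared indices. Then $F\cup F'$ has $2n-|I|$ roots.

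Let $F_0$ and $F'_0$ be the unions of the trees with indices outside $I$. The upper bound in (A2) gives

$$\mathcal D(F\cup F')\le\mathcal D(F_0)\,\mathcal D(F_0')\prod_{i\in I}\mathcal D(T_i\cup T_i').$$

Next remove the trees $T_i$, $i\in I$, from $F$ one at a time. The lower bound in (A2) and (F2) give

$$\mathcal D(F)\ge\mathcal D(F_0)\prod_{i\in I}c\,\mathcal D(T_i),$$

and likewise for $F'$. By (A1), the integrand of $\mathbb E\Xi_n^2$ therefore satisfies

$$\frac{P(F\cup F')}{r^{|I|}P(F)P(F')}\le\prod_{i\in I}\frac{C\,P(T_i\cup T_i')}{r\,P(T_i)P(T_i')}.\tag{F4}$$

Fix $I$, the centres and the points $x_i,x_i'$, and integrate (F4) using (F3) for both chains. Each $i\in I$ contributes at most

$$\frac C{r\rho^2}\sum_{t,t'}P(t\cup t').$$

The sum runs over compatible, intersecting values of $T_i$ and $T_i'$. These are the unions of the futures of $x_{i-1}+e_1,\,x_i$ and of $x'_{i-1}+e_1,\,x'_i$, respectively. Distinct pairs give disjoint events. So the sum is at most the probability that these four nodes lie in one tree of $\mathfrak F$, and hence of $\mathfrak U$.

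By [19, Theorem 4.3], four nodes lie in one tree of $\mathfrak U$ with probability at most $C\Pi^{4-d}$. Here $\Pi$ is the minimum of $\prod_{\{u,v\}}(1+|u-v|)$ over abstract spanning trees on the four nodes. In our case all distances are at most $30L$, and the two nodes of index $i-1$ are at distance at least $7L$ from the two of index $i$. The probability is thus at most

$$C\rho\,h_{i-1}h_i,\qquad h_j=(1+|x_j-x_j'|)^{4-d}.$$

Given the centres, the $h_j$ are independent and satisfy $\mathbb Eh_j^2\le CSL^{-d}$. Each $h_j$ appears at most twice in the product over $I$, and $\mathbb Eh_j\le(\mathbb Eh_j^2)^{1/2}$. The set $I$ therefore contributes at most $\lambda^{|I|}$, where

$$\lambda=\frac{CS}{r\rho L^d}=\frac{CS}{rL^4}.$$

Summing over $I\subset\{i:o_i=o_i'\}$ gives

$$\mathbb E\Xi_n^2\le\mathbb E\,(1+\lambda)^{\#\{i\ge1:\ o_i=o_i'\}}.$$

The difference $(o_i-o_i')/(10L)$ is a transient random walk in $d-1$ dimensions, so its number of returns to zero is geometric. The right side is finite whenever $\lambda$ is below a constant depending only on $d$.

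In that case $\mathbb P(\Xi_n>0)\ge1/\mathbb E\Xi_n^2\ge c$ for all $n$. On this event a red path joins the fixed box $\Lambda_{12L}$ to distance $10nL$. Letting $n\to\infty$ gives an infinite web with positive probability. This proves (F1) and Theorem 3. ∎
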